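# The Curse of Dimensionality in Random Forest Density Estimation: Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forests of histograms have been reported to resist the curse of dimensionality better than kernel estimators. This paper determines by how much. We let the dimension $d$ grow, take a well-conditioned log-concave target, and locate the sample size $n$ at which an estimator passes from complete failure to $L_1$-consistency. For a forest of $m$ trees, put $T=\min\{\log(em),\sqrt d\}$. First, the critical order of $n^{1/d}$ is $(d/T)^{1/2}$ for axis-parallel forests and $d^{1/4}$ for kernel estimators. Second, for oblique forests of depth $N$, the order $1+(d/(T\log N))^{1/4}$ is necessary for every such target and sufficient for Gaussians. At polynomial depth, averaging and oblique cuts therefore each halve the exponent of the sample size, from $d^{d/2}$ to $d^{d/4}$, and together to $d^{d/8}$. A data-driven rule attains the last exponent on smooth product densities. The lower bounds allow any rule for generating and scoring the trees. They rest on a new inequality showing that a polytope with few facets cannot follow a curved level set.

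## 1 Introduction

The sample needed by a nonparametric density estimator grows very quickly with the dimension. The traditional way to measure this growth is to fix a benign target, usually the standard Gaussian, tune the estimator ideally, and ask how many observations give a prescribed accuracy. Epanechnikov (1969), Silverman (1986) and Scott and Wand (1991) tabulated such sample sizes for kernel estimators in small dimensions.

Forests are a natural competitor. Hang and Wen (2019) average histograms on random tree partitions, each selected for its likelihood among several candidates, with either axis-parallel or oblique cuts. They conclude from experiments that oblique cuts help and that the forest resists high dimension better than kernel estimators. Their theory cannot decide either point, since it fixes $d$, treats axis-parallel cuts, and bounds the forest by bounding its trees. Other work shows that averaging improves convergence rates in fixed dimension (Arlot and Genuer, 2014; Mourtada et al., 2020; Wen and Hang, 2022; O'Reilly and Tran, 2024), and that low-rank structure does too (Vandermeulen and Ledent, 2021). A rate in $n$ does not say when an estimator starts to work, because that is governed by its dependence on $d$. Biroli and Mézard (2024) let $d$ grow, for kernel estimators with $\log n$ proportional to $d$. We know of no matching bounds for trees or forests in growing dimension.

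The contributions of this paper are the following.

*(i)* We prove lower bounds for forests whose partitions may depend arbitrarily on the data and on the true density. They cover best-scored selection with any number of candidates.

*(ii)* We prove matching upper bounds, which identify the effect of the cut directions, the number of trees and the depth. Axis-parallel forests never have a better exponent than kernel estimators, and need $\exp(d^{1/2-o(1)})$ trees to equal it. Oblique forests can have a strictly better exponent.

*(iii)* We prove the geometric inequality behind the oblique lower bound. It limits how close a strongly log-concave density can be to a constant on a polytope, with only a logarithmic dependence on the number of facets.

Section 2 defines the estimators. Section 3 states and discusses the results. Section 4 gives the error analysis, Section 5 contains all proofs, and Section 6 concludes.

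## 2 Methodology

### 2.1 Notations

Fix $L\ge1$. Let $\mathcal R_d$ be the class of densities $f=e^{-V}$ on $\mathbb R^d$ with $V$ smooth and $I\preceq\nabla^2V\preceq LI$. Let $\mathcal S_d\subset\mathcal R_d$ consist of those with $V(x)=\sum_i v_i(x_i)$ and $|v_i'''|,|v_i''''|\le L$. Both classes contain the standard Gaussian.

The variables $X,X_1,\dots,X_n$ are independent with density $f$ and law $\mathrm P$. The empirical measure of $X_1,\dots,X_n$ is $\mathrm D$, and $\mu$ is Lebesgue measure. We assume $d,n\ge2$. Positive constants $c,C$ depend only on $L$ and may change from line to line. Limits are taken as $d\to\infty$, and all other quantities may depend on $d$.

For $g\ge0$ with $\int g\le1$, define the overlap and the affinity by
$$\operatorname{ov}(f,g)=\int\min(f,g),\qquad \rho(f,g)=\int\sqrt{fg}.$$
Then $\operatorname{ov}\le\rho$. If $g$ is a density, $\|f-g\|_1=2-2\operatorname{ov}(f,g)$. We write KL for Kullback–Leibler divergence and TV for total variation distance.

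By translation we place the mode of $f\in\mathcal R_d$ at the origin. Then
$$f(x)\le f(0)e^{-|x|^2/2},\qquad f(0)\le(L/2\pi)^{d/2},\qquad |x|\le|\nabla V(x)|\le L|x|.\tag{1}$$
Integration by parts gives $\mathbb E[\nabla V\nabla V^\top]=\mathbb E\nabla^2V\preceq LI$ and $\mathbb E|X|^2\le d$. The Poincaré inequality $\operatorname{Var}F(X)\le\mathbb E|\nabla F(X)|^2$ (Bakry et al., 2014) then gives
$$\operatorname{Var}V(X)\le Ld,\qquad \mathrm P(|X|>2\sqrt d)\le1/d.\tag{2}$$

### 2.2 Density Trees and Forests

A *tree partition* $Z$ is obtained from $\mathbb R^d$ by repeatedly splitting a cell with a hyperplane. It is *axis-parallel* if every hyperplane is orthogonal to a coordinate axis. An *oblique* tree has no such restriction. In a tree of depth at most $N$, every cell has at most $N$ facets.

As in Hang and Wen (2019), the density tree of a measure $\mathrm Q$ and the forest of $Z_{\mathrm E}=(Z_1,\dots,Z_m)$ are
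$$f_{\mathrm Q,Z}=\sum_{A\in Z}\frac{\mathrm Q(A)}{\mu(A)}\mathbf 1_A,\qquad f_{\mathrm Q,Z_{\mathrm E}}=\frac1m\sum_{j=1}^m f_{\mathrm Q,Z_j}.$$
Cells of zero or infinite volume contribute zero. The estimator is $f_{\mathrm D,Z_{\mathrm E}}$. The partitions may depend on the sample, on $f$ and on further randomness. We write $\Pi_Z$ for averaging over cells, so that $f_{\mathrm P,Z}=\Pi_Zf$. Throughout,
$$T=\min\{\log(em),\sqrt d\}.$$

A forest is *admissible* if $\log(em)\le\sqrt d$, or if
$$\text{every tree has at most } n/(d^2\log n)\text{ cells.}\tag{3}$$
Thus only forests with very many trees are restricted. Up to a factor $d$, condition (3) is the regime in which the estimation bound of Hang and Wen (2019) is informative.

A *kernel estimator* is $n^{-1}\sum_iK(\cdot-X_i)$, where $K$ is any nonrandom probability density. It may depend on $f$, $n$ and $d$.

### 2.3 Grid Forests and Centroid Forests

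Fix $h\in[1/d,1]$. A *grid partition* consists of the cubes of side $h$ in a lattice with a uniformly random shift.

For a cube $Q$ and $a\in\mathbb R^d$, let $q_{Q,a}$ be the density proportional to $e^{-\langle a,x\rangle}\mathbf 1_Q(x)$. Choose $\hat a_Q\in[-d,d]^d$ so that each coordinate of the mean of $q_{Q,\hat a_Q}$ is as close as possible to that of the centroid of the observations in $Q$. Put $\hat a_Q=0$ if there are none. The *centroid partition* slices each $Q$ along the hyperplanes $\langle\hat a_Q,x\rangle\in d^{-1}\mathbb Z$. This makes $O(d^3)$ slices per cube, which bisection produces in depth $O(\log d)$.

We turn these infinite partitions into trees by *pruning*. Retain the cubes that meet the ball of radius $4\sqrt d$ about $X_1$. By volume, there are at most $(C/h)^d$ of them. Enclose them in a dyadic box using $2d$ cuts, and bisect the coordinates in turn, splitting only nodes that contain a retained cube. The resulting tree has depth $O(d\log d)$ and at most $(C/h)^d$ cells. By (2), pruning changes $f_{\mathrm P,Z}$ by $o(1)$ in expected $L_1$-norm.

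A *grid forest* or *centroid forest* uses $m$ independent shifts. Neither uses knowledge of $f$.

### 2.4 Critical Resolution

We call $n^{1/d}$ the resolution of the sample. A family of estimators has *critical resolution* $R=R_d$ at $f=f_d$ if both of the following hold.

(a) If $n^{1/d}/R\to0$, then $\mathbb E\operatorname{ov}(f,\hat f)\to0$ for every sequence $\hat f$ from the family.

(b) If $n^{1/d}/R\to\infty$, then $\mathbb E\|\hat f-f\|_1\to0$ for some sequence $\hat f$ from the family.

## 3 Main Results and Statements

### 3.1 Lower Bounds for Arbitrary Forests

**Theorem 1.** *Let $f\in\mathcal R_d$, $n\le d^d$ and $N\ge d$. Put*
$$\mathcal E=d\,n^{-2/d}\quad\text{for axis-parallel trees},\qquad \mathcal E=\frac{d\,n^{-4/d}}{\log N}\quad\text{for oblique trees of depth at most }N.$$
*Every forest of $m$ such trees satisfies*
$$\operatorname{ov}(f,f_{\mathrm D,Z_{\mathrm E}})\le3\sqrt m\,e^{-c\mathcal E}.$$
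*Under (3) it also satisfies, whatever the value of $m$,*
$$\mathbb E\operatorname{ov}(f,f_{\mathrm D,Z_{\mathrm E}})\le Cd/\mathcal E^2+Cd^{-1/2}.$$
*In particular, the expected overlap of an admissible forest tends to zero if $\mathcal E/T\to\infty$.*

### 3.2 Results for Axis-parallel Forests and Kernel Estimators

**Theorem 2.** *At every sequence $f\in\mathcal R_d$:*

*(i) admissible axis-parallel forests of $m$ trees have critical resolution $(d/T)^{1/2}$, and grid forests attain it;*

*(ii) kernel estimators have critical resolution $d^{1/4}$.*

### 3.3 Results for Oblique Forests

**Theorem 3.** *Let $N\ge d^2$. At every sequence of nondegenerate Gaussian densities, admissible oblique forests of $m$ trees of depth at most $N$ have critical resolution*
$$1+\Big(\frac{d}{T\log N}\Big)^{1/4}.$$
*Part (a) of this statement holds at every sequence $f\in\mathcal R_d$.*

The construction for Theorem 3 uses the mean and covariance of the target. For polynomial depth, centroid forests come within a factor $(\log d)^{1/4}$ of the same resolution on nonparametric classes.

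**Theorem 4.** *With $h$ depending only on $d,m,n$, the centroid forest satisfies $\mathbb E\|f_{\mathrm D,Z_{\mathrm E}}-f\|_1\to0$ in each of the following cases:*

*(i) $f\in\mathcal R_d$ and $n^{1/d}/d^{1/4}\to\infty$, for any $m\ge1$;*

*(ii) $f\in\mathcal S_d$ and $n^{1/d}/(d/T)^{1/4}\to\infty$.*

### 3.4 Comments and Discussions

Write the critical sample size as $d^{(\theta+o(1))d}$. The theorems give the following exponents, with $N\ge d^2$ in the oblique rows.

| Estimator | $\log m$ | $\log N$ | $\theta$ | Targets |
|---|---|---|---|---|
| Axis-parallel forest | $d^{o(1)}$ or less | unrestricted | $1/2$ | $\mathcal R_d$ |
| Axis-parallel forest | $\ge\sqrt d$ | unrestricted | $1/4$ | $\mathcal R_d$ |
| Kernel estimator | | | $1/4$ | $\mathcal R_d$ |
| Oblique forest | $d^{o(1)}$ or less | $d^{o(1)}$ | $1/4$ | $\mathcal R_d$ |
| Oblique forest | $\ge\sqrt d$ | $d^{o(1)}$ | $1/8$ | $\mathcal S_d$, Gaussians |
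| Oblique forest | any | $\ge d$ | $0$ | Gaussians |

On these targets, the stronger resistance reported by Hang and Wen (2019) is achievable with oblique cuts and impossible with axis-parallel ones. Better scoring cannot improve any entry.

The cap $\sqrt d$ in $T$ has a simple source. Averaging $m$ trees can repair an error of order $\log m$ in the log-density of each tree. However, flattening a cell moves mass towards lower values of $f$. Once this movement exceeds the fluctuation $\sqrt d$ of $\log f(X)$, every tree puts its mass outside the same typical set, and so does their average.

The last row shows that the dependence on depth is real. A very unbalanced oblique tree reduces the Gaussian problem from superexponential to essentially exponential size. Purely random trees do not benefit from this, since their depth is logarithmic in the number of cells (Devroye, 1986).

Several ingredients come from earlier work. Averaged shifted grids are due to Scott (1985). Slicing cubes orthogonally to the gradient is due to Davydov (2012), and local log-linear fits appear in Loader (1996). Our deep trees use random halfspaces in the manner of Nazarov (2003). Kur (2020) and De et al. (2024) study the related problem of approximating a ball by one polytope, whereas Proposition 5 concerns every cell of non-negligible mass. Its proof combines a version of the local Steiner formula (Hug and Last, 2000) with a pair of opposite deformations whose first-order costs cancel, as in Pfister (1981).

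The scope of the results is as follows.

- They describe families of estimators and are not minimax bounds.
- Constant factors in $n^{1/d}$ are not determined.
- Curvature of $V$ is essential. The piecewise constant test density of Hang and Wen (2019) is represented exactly by $2^d$ boxes.
- The cap $\sqrt d$ relies on the histogram weights. With free weights, a product of unimodal densities is exactly a continuous mixture of uniform densities on boxes.
- We do not claim that randomly drawn cut directions attain the oblique exponents.

## 4 Error Analysis

Throughout this section, $f\in\mathcal R_d$.

### 4.1 Bounding the Approximation Error Term from Below

The main inequality concerns a single cell.

**Proposition 5.** *Let $A$ be a bounded polytope with at most $N$ facets and $\mathrm P(A)\ge h^d>0$. Then*
$$\int_A\sqrt f\le\sqrt{\mu(A)\mathrm P(A)}\,\exp\Big(-\frac{c\,d\,h^4}{\log(N/h)}\Big).$$

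Its proof uses special coordinates on $A=\{x:\langle a_j,x\rangle\le b_j,\ j\le N\}$. For $\tau>0$, define on the interior $A^\circ$
$$\Psi(y)=V(y)-\frac\tau N\sum_{j=1}^N\log(b_j-\langle a_j,y\rangle).$$
This function has positive definite Hessian and tends to infinity at the boundary. Hence $\nabla\Psi:A^\circ\to\mathbb R^d$ is a diffeomorphism. Let $Y$ be its inverse.

For a nonempty face $F$ of $A$, including $A$ itself, let $r$ be its codimension, $\mathcal N_F$ its outer normal cone, and $\pi_F$ the orthogonal projection onto $E_F=\operatorname{span}\mathcal N_F$. Put
$$\Omega=\{(F,z,u):z\in\operatorname{relint}F,\ u\in\mathcal N_F\},\qquad d\Theta=\det\big(\pi_F\nabla Y(u)|_{E_F}\big)\,dz\,du.$$
Here $dz$ and $du$ are Lebesgue measures of dimensions $d-r$ and $r$, with unit mass in dimension zero. On $\Omega$ write $y=Y(u)$ and $x_t=(1-t)z+ty$.

**Lemma 6.** *For every $t\in(0,1)$ and measurable $\varphi\ge0$,*
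$$\int_A\varphi\,d\mu=\int_\Omega\varphi(x_t)\,t^r(1-t)^{d-r}\,d\Theta.\tag{4}$$
*Moreover, for $0\le t\le1/2$,*
$$\frac{d}{dt}V(x_t)\le\tau-\tfrac12|y-z|^2.\tag{5}$$

The next two statements pass from cells to trees and from trees to forests.

**Proposition 7.** *Let $p\le d^d$ and $g=\sum_Aw_A\mathbf 1_A/\mu(A)$, where the sum is over at most $p$ disjoint bounded cells, $w_A\ge0$ and $\sum_Aw_A\le1$.*

*(i) If the cells are axis-parallel boxes, then $\rho(f,g)\le3\exp(-cd\,p^{-2/d})$.*

*(ii) If they are polytopes with at most $N$ facets, where $N\ge d$, then $\rho(f,g)\le3\exp(-cd\,p^{-4/d}/\log N)$.*

**Proposition 8.** *For $t>0$ let $S_t=\{x:|V(x)-\mathbb EV(X)|\le t\}$. Then $\mathrm P(S_t^c)\le Ld/t^2$, and every tree partition $Z$ satisfies*
$$\int_{S_t}f_{\mathrm P,Z}\le Ld/t^2+e^{-t}+e^{3t/2}\rho(f,f_{\mathrm P,Z}).$$

### 4.2 Bounding the Approximation Error Term from Above

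Let $Z$ be a countable partition of $\mathbb R^d$ into cells of uniformly bounded diameter. Given $X$, let $X'$ be uniform on its cell. Then $X'$ has density $g=\Pi_Zf$. Define $J(Z)=\mathbb E[V(X')-V(X)]$.

**Lemma 9.** *The following hold.*

*(i) $J(Z)=\mathrm{KL}(f\|g)+\mathrm{KL}(g\|f)$ and $\mathbb E|V(X')-V(X)|\le J(Z)+2$.*

*(ii) If $V-W$ is constant on each cell and $W(X)$ is integrable, then $J(Z)\le\log\mathbb Ee^{2W(X)}-2\mathbb EW(X)$.*

*(iii) For $t>0$, $\int g\mathbf 1\{g>e^tf\}\le\mathbb P(V(X')-V(X)>t/2)+e^{-t/2}$.*

The following truncation argument is familiar from importance sampling (Chatterjee and Diaconis, 2018).

**Lemma 10.** *Let $g_1,\dots,g_m$ be i.i.d. random densities with mean $\bar g$, and let $t>0$. Then*
$$\mathbb E\Big\|\frac1m\sum_jg_j-f\Big\|_1\le\|\bar g-f\|_1+\sqrt{e^t/m}+2\,\mathbb E\int g_1\mathbf 1\{g_1>e^tf\}.$$
*The last integral is at most $(\mathrm{KL}(g_1\|f)+1)/t$.*

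**Proposition 11.** *Let $f$ be standard Gaussian, $B\in\{1,\dots,d\}$ and $1/d\le h\le c$. The unshifted grid of side $h$ has a refinement $Z$ with*
$$J(Z)\le C(dh^4/B+1/d),$$
*in which each cube meeting $\{|x|\le4\sqrt d\}$ is divided by a tree with at most $C^d$ cells and depth at most $Cde^{6B}$.*

For a grid cube $Q$, let $f_Q=f\mathbf 1_Q/\mathrm P(Q)$, and let $a_Q$ be the vector for which $q_{Q,a_Q}$ has the same mean as $f_Q$. Put $q=\sum_Q\mathrm P(Q)q_{Q,a_Q}$. This density depends on the shift but not on the sample.

**Proposition 12.** *Let $h\ge1/d$, $h\to0$ and $hn^{1/d}\to\infty$. Let $Z$ be the unpruned centroid partition.*

*(i) $\mathrm{KL}(f\|q)\le Cdh^4$ and $\mathbb E\|\Pi_Zq-q\|_1\to0$.*

*(ii) If $f\in\mathcal S_d$ and $dh^8\to0$, then $\mathrm{KL}(q\|f)\le Cdh^4$, $\|\mathbb Eq-f\|_1\to0$ and $\mathbb E\|\Pi_Zf-\Pi_Zq\|_1\to0$.*

### 4.3 Bounding the Estimation Error Term

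The following bound follows the approach of Lugosi and Nobel (1996).

**Lemma 13.** *With the supremum taken over all tree partitions with at most $p$ cells,*
$$\mathbb E\sup_Z\|f_{\mathrm D,Z}-f_{\mathrm P,Z}\|_1\le C\sqrt{dp\log n/n}.$$
*Under (3), the right side is at most $Cd^{-1/2}$.*

## 5 Proofs

**Proof of Lemma 6.** Fix $x\in A^\circ$. Minimize $\Psi(y)$ over $y\in A^\circ$ subject to $z=(x-ty)/(1-t)\in A$. The point $y=x$ is feasible, so a unique minimizer exists. By convexity, it is characterized by
$$\langle\nabla\Psi(y),z'-z\rangle\le0\quad\text{for all }z'\in A.$$
This says that $u=\nabla\Psi(y)$ lies in $\mathcal N_F$, where $F$ is the face with $z$ in its relative interior. Hence $x_t$ is a bijection from $\Omega$ onto $A^\circ$.

For fixed $F$, its derivative is block triangular with respect to $E_F^\perp\oplus E_F$. The diagonal blocks are $(1-t)I$ and $t\,\pi_F\nabla Y(u)|_{E_F}$. Changing variables face by face gives (4).

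At $t=1$,
$$\frac d{dt}V(x_t)=\langle u,y-z\rangle+\frac\tau N\sum_j\frac{\langle a_j,z-y\rangle}{b_j-\langle a_j,y\rangle}\le\tau,$$
because $u$ is an outer normal at $z$ and $\langle a_j,z\rangle\le b_j$. The second derivative of $V(x_t)$ is at least $|y-z|^2$, which gives (5). ∎

**Proof of Proposition 5.** Set
$$s=\frac{e^{-3}h}{2\sqrt L},\qquad\lambda=\frac1{3\log(N/s)}\le\frac19,\qquad\tau=\frac{s^2}4,\qquad I_\beta=\int_Af^\beta.$$
By (4), the function $\lambda^r(1-\lambda)^{d-r}\sqrt{f(x_\lambda)}/I_{1/2}$ is a probability density with respect to $\Theta$. In this proof, $\mathbb E$ refers to this law. Apply (4) to $f^\beta$ and use Jensen's inequality. For all $\beta\ge0$ and $t\in(0,1)$,
$$\log\frac{I_\beta}{I_{1/2}}\ge\mathbb E\Big[r\log\frac t\lambda+(d-r)\log\frac{1-t}{1-\lambda}+\frac12V(x_\lambda)-\beta V(x_t)\Big].\tag{6}$$

*Step 1: the face has small codimension.* Take $\beta=1/2$ and $t=2\lambda$ in (6). By (5),
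$$0\ge(\log2)\,\mathbb Er-\tfrac43\lambda d-\tfrac12\lambda\tau.$$
Hence $\mathbb Er\le3\lambda d$, that is, $\log(N/s)\,\mathbb Er\le d$.

*Step 2: the segment from $z$ to $y$ is long.* We have $I_{1/2}\ge\mathrm P(A)/\sqrt{f(0)}$ and $|y|^2\le2|x_\lambda|^2+2|y-z|^2$. By (1), our probability density is therefore at most
$$f(0)\,h^{-d}\exp\big(-|y|^2/8+|y-z|^2/4\big).$$
For fixed $F$ and $u$, since $s\le1$,
$$\int_Fe^{-|y-z|^2/s^2+|y-z|^2/4}\,dz\le(2\pi s^2)^{(d-r)/2}.$$
The map $u\mapsto\pi_FY(u)$ is strictly monotone on $E_F$, hence injective. Its Jacobian is the determinant in $\Theta$. Consequently
$$\int_{\mathcal N_F}e^{-|Y(u)|^2/8}\det\big(\pi_F\nabla Y(u)|_{E_F}\big)\,du\le(8\pi)^{r/2}.$$
There are at most $\binom Nr$ faces of codimension $r$. Summing over faces,
$$\mathbb E\big[(s/N)^re^{-|y-z|^2/s^2}\big]\le f(0)(8\pi)^{d/2}(s/h)^d\sum_r\binom NrN^{-r}\le e^{1-3d}\le e^{-2d}.$$
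Jensen's inequality gives $\log(N/s)\,\mathbb Er+s^{-2}\mathbb E|y-z|^2\ge2d$. With Step 1, we obtain $\mathbb E|y-z|^2\ge s^2d$.

*Step 3: opposite deformations.* Let $\eta=s^2/16$. Add (6) for $(\beta,t)=(1,\lambda e^\eta)$ and for $(\beta,t)=(0,\lambda e^{-\eta})$. The terms $r\log(t/\lambda)$ cancel. Also
$$\log\frac{(1-\lambda e^\eta)(1-\lambda e^{-\eta})}{(1-\lambda)^2}=\log\Big(1-\frac{2\lambda(\cosh\eta-1)}{(1-\lambda)^2}\Big)\ge-2\lambda\eta^2.$$
By (5) and Step 2,
$$\mathbb E[V(x_\lambda)-V(x_{\lambda e^\eta})]\ge\lambda(e^\eta-1)(s^2d/2-\tau)\ge\lambda\eta s^2d/4.$$
Therefore
$$\log\frac{I_0I_1}{I_{1/2}^2}\ge\lambda d\Big(\frac{\eta s^2}4-2\eta^2\Big)=\frac{\lambda ds^4}{128}.$$
Since $I_0=\mu(A)$, $I_1=\mathrm P(A)$ and $\log(N/s)\le C\log(N/h)$, the claim follows. ∎

**Proof of Proposition 7.** *(i)* On a box $A=\prod_i[a_i,b_i]$ define
$$\omega_i(x)=\min\{x_i-a_i,\,b_i-x_i,\,1\},\qquad w_i(x)=\omega_i(x)\,\chi(\partial_iV(x)),$$
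where $\chi$ clips to $[-1,1]$. The vector field $w$ is $2L$-Lipschitz. For $0<\eta\le1/(4L)$, the maps $x\mapsto x\pm\eta w(x)$ are injections of $A$ into itself. Their Jacobians satisfy, almost everywhere,
$$j_+j_-=\det\big(I-\eta^2(\nabla w)^2\big)\ge e^{-8L^2\eta^2d}.$$
Put $\Gamma=\langle\nabla V,w\rangle$. Then $V(x-\eta w)\le V(x)-\eta\Gamma+L\eta^2d/2$. By change of variables and Cauchy–Schwarz,
$$\sqrt{\mu(A)\mathrm P(A)}\ge\int_A\sqrt{j_+j_-\,f(x-\eta w(x))}\,dx\ge e^{-5L^2\eta^2d}\int_A\sqrt f\,e^{\eta\Gamma/2}.\tag{7}$$

We show that $\Gamma$ is usually large. With $\gamma_i=\min\{1,(\partial_iV)^2\}$, the arithmetic–geometric mean inequality gives $\Gamma\ge d(\prod_i\omega_i\gamma_i)^{1/d}$.

Let $I=[a_i,b_i]$, $t_0=\operatorname{dist}(0,I)$ and $l=\min\{b_i-a_i,1\}$. Then
$$\int_I\omega_i^{-1/2}e^{-t^2/2}dt\le C\sqrt l\,e^{-t_0^2/2},\qquad\int_Ie^{-t^2/2}dt\ge l\,e^{-t_0^2-1}.$$
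So the first integral is at most $C$ times the square root of the second. By (1), Cauchy–Schwarz and disjointness of the boxes,
$$\sum_A\int_Af\prod_i\omega_i^{-1/2}\le C^d\sum_A\Big(\int_Ae^{-|x|^2/2}dx\Big)^{1/2}\le C^d\sqrt p.$$
The substitution $\xi=\nabla V(x)$ has Jacobian at least one, and $|x|\ge|\xi|/L$. It gives $\int f\prod_i\gamma_i^{-1/4}\le C^d$.

By Markov's inequality, $\Gamma\ge cd\,p^{-1/d}$ on the union of the boxes, except on a set $G$ with $\mathrm P(G)\le2e^{-2d}$. Choose $\eta$ to be a small multiple of $p^{-1/d}$ in (7). Then
$$\int_{A\setminus G}\sqrt f\le\sqrt{\mu(A)\mathrm P(A)}\,e^{-cdp^{-2/d}}.$$
Since $\sum_A\sqrt{w_A\mathrm P(A)}\le1$ and $\int_G\sqrt{fg}\le\sqrt{\mathrm P(G)}$, the claim follows.

*(ii)* Let $h=e^{-2}p^{-1/d}$. Cells with $\mathrm P(A)<h^d$ have total probability at most $e^{-2d}$, so they contribute at most $e^{-d}$ to $\rho(f,g)$. Apply Proposition 5 to the other cells and sum as in (i). Here $\log(N/h)\le C\log N$, because $p^{1/d}\le d\le N$. ∎

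**Proof of Proposition 8.** The first claim follows from (2). Put $H=\mathbb EV(X)$, $g=f_{\mathrm P,Z}$ and $G=\{g>e^{-H+2t}\}$. The set $G$ is a union of bounded cells, so $\int_Gg=\mathrm P(G)$. On $G\cap S_t$ we have $f\le e^{-t}g$. Hence $\mathrm P(G)\le Ld/t^2+e^{-t}$. On $S_t\setminus G$ we have $g\le e^{3t}f$, and thus $g\le e^{3t/2}\sqrt{fg}$. Adding the two contributions proves the claim. ∎

**Proof of Lemma 9.** Since $g(X)=g(X')$,
$$V(X')-V(X)=\log\frac gf(X')+\log\frac fg(X).$$
The two terms have means $\mathrm{KL}(g\|f)$ and $\mathrm{KL}(f\|g)$. The negative part of each has mean at most $1/e$. This proves (i). The same identity and $\mathbb P(g(X)>e^{t/2}f(X))\le e^{-t/2}$ prove (iii).

For (ii), let $\psi_A(t)=\log\mathbb E[e^{tW(X)}\mid X\in A]$. The uniform density on $A$ is proportional to $fe^W$, so
$$J(Z)=\sum_A\mathrm P(A)\big(\psi_A'(1)-\psi_A'(0)\big).$$
Convexity gives $\psi_A'(1)\le\psi_A(2)-\psi_A(1)\le\psi_A(2)-\psi_A'(0)$. Sum over $A$ and apply Jensen's inequality. ∎

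**Proof of Lemma 10.** Replace $g_j$ by $\tilde g_j=g_j\mathbf 1\{g_j\le e^tf\}$, both in the average and in its mean. This costs the last term of the bound. Pointwise, $\operatorname{Var}\tilde g_j\le e^tf\bar g$. So the expected $L_1$-distance of the truncated average from its mean is at most $\sqrt{e^t/m}\int\sqrt{f\bar g}\le\sqrt{e^t/m}$. The final claim is Markov's inequality for the positive part of $\log(g_1/f)$. ∎

**Proof of Proposition 11.** Write $x=h(k+w)$ with $k\in\mathbb Z^d$ and $w\in[1,2)^d$. The vector $k$ identifies the cube. Up to a constant on each cube,
$$V(x)=h^2\langle k,w\rangle+\tfrac12h^2|w|^2.$$
Slice along $h^2\langle k,w\rangle\in d^{-1}\mathbb Z$. A cube meeting $\{|x|\le4\sqrt d\}$ receives at most $Cd^2$ slices. It remains to control $|w|^2$.

Divide the coordinates into at most $d/B$ blocks with sizes in $[B,2B]$. Consider a block of size $b$. Let $w'$ be its part of $w$, and put $s=|w'|^2\in[b,4b]$. With $\bar\Phi$ the standard normal tail, define
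$$\ell(s)=-\log\bar\Phi(b/\sqrt s).$$
The normal hazard rate at $t$ is at least $t$. Hence $-\ell'(s)\ge b^2/(2s^2)\ge1/32$. Also $\ell(b)\le3b$.

Let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process, with independent standard Gaussian marks $G_i\in\mathbb R^b$. Cut off the halfspaces $\{\langle G_i,w'\rangle\ge b\}$ one after another, for all $i$ with $\tau_i\le e^{\ell(b)}$. This defines a tree with $M$ cuts, where $\mathbb EM\le e^{3b}$.

Let $\tau(w')$ be the first time in the whole process at which a halfspace contains $w'$. For each $w'$, the variable $\zeta=\tau(w')e^{-\ell(s)}$ is standard exponential. Clip $\log\tau(w')$ to $[\ell(4b),\ell(b)]$, apply $\ell^{-1}$, and call the result $\hat s$. Then $\hat s$ is constant on every cell of this tree, including the remainder, and
$$|s-\hat s|\le32|\log\zeta|.$$

Apply such trees successively for all blocks $j$, with independent processes for different blocks and the same processes in every cube and slice. Let $Z$ be the resulting partition. Up to a constant on each cell, $V$ equals $W=\vartheta+\sum_jW_j$, where
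$$0\le\vartheta<1/d,\qquad W_j=\tfrac12h^2(s_j-\hat s_j).$$
Under the joint law of $X$ and the processes, the $W_j$ are independent, and $|W_j|\le16h^2|\log\zeta_j|$. Since $\mathbb Ee^{|\log\zeta_j|/2}<\infty$, for small $h$ we get $\mathbb Ee^{2(W_j-\mathbb EW_j)}\le1+Ch^4$. Lemma 9(ii) and Jensen's inequality yield
$$\mathbb EJ(Z)\le2/d+Cdh^4/B.$$
Also $\mathbb E\sum_jM_j\le de^{6B}$ and $\mathbb E\prod_j(1+M_j)\le e^{4d}$. With positive probability, all three nonnegative quantities are at most four times their means. Any such realization has the required properties. ∎

**Proof of Proposition 12.** *(i)* We use three standard facts about logarithmic Sobolev inequalities (Bakry et al., 2014, Chapter 5):

- a potential with second derivative at least $\kappa$ has constant at most $C/\kappa$;
- perturbing the potential multiplies the constant by at most the exponential of the oscillation of the perturbation;
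- a product measure has the largest constant of its factors.

Adding $(t-t_0)^2/(2h^2)$ to a linear potential on an interval of length $h$ with centre $t_0$ is a perturbation of oscillation $1/8$. Hence, for every $a$,
$$\mathrm{KL}(f_Q\|q_{Q,a})\le Ch^2\int f_Q\,|\nabla V-a|^2.$$
Taking $a$ to be $\nabla V$ at the centre of $Q$ gives the bound $Cdh^4$. The moment-matching vector $a_Q$ minimizes the left side. Summing over $Q$ proves the first claim.

The logarithmic derivative of the $i$th marginal of $f_Q$ is an average of values of $-\partial_iV$. Comparing means under a monotone likelihood ratio gives
$$\min_Q\partial_iV\le a_{Q,i}\le\max_Q\partial_iV.\tag{8}$$
For large $d$, it follows that $a_Q\in[-d,d]^d$ whenever $Q$ meets $\{|x|\le2\sqrt d\}$.

Among these cubes, those with $n\mathrm P(Q)<d^{10}$ have total probability at most $(C/h)^dd^{10}/n\to0$. In each of the others, Chebyshev's inequality shows that the sample centroid is within $d^{-4}$ of the mean of $f_Q$ with probability $1-o(1)$, uniformly in $Q$.

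For $|a_i|\le d$, the $i$th marginal of $q_{Q,a}$ is bounded by $|a_i|+1/h\le2d$, so its variance is at least $c/d^2$. The derivative of its mean in $a_i$ is minus this variance. Therefore, with probability tending to one, the cube $Q$ containing $X$ satisfies
$$|\hat a_Q-a_Q|\le Cd^{-2}.\tag{9}$$
On each slice of such a cube, $\log q$ oscillates by at most $C/d$. Any other cube contributes at most $2\mathrm P(Q)$ to $\|\Pi_Zq-q\|_1$. This proves the second claim.

*(ii)* Now $f$ and $q$ are products. Consider one coordinate, with factors $\phi=e^{-v}$ and $q_1$, and put $\varrho=\log(q_1/\phi)$. On each grid interval, $\varrho$ has a zero, and $|\varrho'|\le Lh$ by (8). So $|\varrho|\le Lh^2$. It follows that $\mathrm{KL}(q_1\|\phi)\le\chi^2(q_1\|\phi)\le Ch^4$, which proves the first claim.

Fix $x\in\mathbb R$ and put $M=1+|x|$. We show that averaging over the shift gives
$$|\mathbb Eq_1(x)/\phi(x)-1|\le CM^2h^4.\tag{10}$$
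If $Mh>1$, this follows from $|\varrho|\le Lh^2$. Otherwise, let $z$ be the centre of the interval containing $x$. Write $[\,\cdot\,]$ for the uniform average over $u\in[-h/2,h/2]$. For some $\alpha,\beta$,
$$\varrho(z+u)=\alpha+\beta u+\tfrac12v''(z)(u^2-h^2/12)+\tfrac16v'''(z)u^3+O(h^4).$$
The densities $q_1$ and $\phi$ have the same mass and mean on the interval, and $\phi(z+u)/\phi(z)=1-v'(z)u+O(M^2h^2)$. Thus
$$\big[\varrho(z+u)(1-v'(z)u)u^j\big]=O(M^2h^{4+j}),\qquad j=0,1.$$
The equation for $j=1$ gives $[\varrho u]=O(Mh^4)$. The equation for $j=0$ then gives $\alpha=O(M^2h^4)$. Returning to $j=1$, we find
$$\beta=h^2\big(v'v''/30-v'''/40\big)(z)+O(M^2h^3).$$
Substitute $z=x-u$ and expand the coefficients about $x$. This gives
$$\varrho(x)=\tfrac12v''(x)(u^2-h^2/12)+\text{an odd polynomial in }u+O(M^2h^4).$$
Under the random shift, $u=x-z$ is uniform, so the first two terms have mean zero. As $e^\varrho=1+\varrho+O(h^4)$, we obtain (10).

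The shifts of different coordinates are independent. Hence $\chi^2(\mathbb Eq\|f)\le(1+Ch^8)^d-1\to0$, which proves the second claim.

For the third claim, $\|\Pi_Zf-\Pi_Zq\|_1\le2\sum_Q\mathrm P(Q)\delta_Q$. Here $\delta_Q$ is the total variation distance between the laws of $\langle\hat a_Q,\cdot\rangle$ under $f_Q$ and $q_{Q,a_Q}$.

With probability tending to one, $\max_i|X^{(i)}|\le\log d$ and $|X|\ge c\sqrt d$, where $X^{(i)}$ are the coordinates of $X$. By (1), (8) and (9), the cube containing $X$ then has $\|\hat a_Q\|_\infty/|\hat a_Q|\to0$. Also $h\log d\to0$. So every marginal of $f_Q$ and of $q_{Q,a_Q}$ lies between $c/h$ and $C/h$ on its interval.

Such a marginal $\pi$, with mean $\bar t$, has variance of order $h^2$. Its Stein kernel
$$\kappa(t)=\pi(t)^{-1}\int_t^\infty(s-\bar t)\pi(s)\,ds$$
is at most $Ch^2$. We use the following bound (Cacoullos et al., 1994). If $S=\sum_ia_i\xi_i$ has independent summands and variance $\sigma^2$, and $\xi_i$ has Stein kernel $\kappa_i$, then
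$$\mathrm{TV}\big(S,\mathrm N(\mathbb ES,\sigma^2)\big)\le2\sigma^{-2}\,\mathbb E\Big|\sum_ia_i^2\kappa_i(\xi_i)-\sigma^2\Big|.$$
Since $\mathbb E\kappa_i(\xi_i)=\operatorname{Var}\xi_i$, the right side is at most $C\|a\|_\infty/|a|$ in our setting. Both laws are therefore asymptotically normal in total variation. Their means are equal, and their variances have ratio $1+O(h^2)$ because $|\varrho|\le Lh^2$. Thus $\delta_Q\to0$ on these cubes. ∎

**Proof of Lemma 13.** Let $\mathcal B$ be the class of unions of cells of such trees. The distance in question is at most $2\sup_{B\in\mathcal B}|\mathrm D(B)-\mathrm P(B)|$. There are at most $4^p$ tree shapes and $2^p$ selections of leaves. Each cut has at most $(n+1)^{d+1}$ traces on $n$ points. So the shatter coefficient $s_n$ of $\mathcal B$ satisfies $\log s_n\le Cdp\log n$. The Vapnik–Chervonenkis inequality bounds the expected supremum by $C\sqrt{\log(2s_n)/n}$ (Devroye and Lugosi, 2001, Chapter 3). ∎

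**Proof of Theorem 1.** Each $f_{\mathrm D,Z_j}$ is supported on at most $n$ bounded cells. By subadditivity of the square root and Proposition 7,
$$\operatorname{ov}(f,f_{\mathrm D,Z_{\mathrm E}})\le m^{-1/2}\sum_j\rho(f,f_{\mathrm D,Z_j})\le3\sqrt m\,e^{-c\mathcal E}.$$

Under (3), Proposition 7 also gives $\rho(f,f_{\mathrm P,Z_j})\le3e^{-c\mathcal E}$. With this $c$, take $t=c\mathcal E/3$ in Proposition 8. Then $\int_{S_t}f_{\mathrm P,Z_j}\le Cd/\mathcal E^2$ for every $j$. Finally,
$$\operatorname{ov}(f,f_{\mathrm D,Z_{\mathrm E}})\le\mathrm P(S_t^c)+\frac1m\sum_j\int_{S_t}f_{\mathrm P,Z_j}+\max_j\|f_{\mathrm D,Z_j}-f_{\mathrm P,Z_j}\|_1.$$
Lemma 13 bounds the expectation of the last term. ∎

**A common reduction.** In each upper bound below, $1\le R\le2\sqrt d$ and $n^{1/d}/R\to\infty$. Choose
$$h=\max\{(Rn^{1/d})^{-1/2},\,1/d\}.$$
Then $hR\to0$ and $hn^{1/d}\to\infty$. Our trees have at most $(C/h)^d$ cells, so (3) holds for large $d$. By Lemma 13 and the pruning estimate of Section 2.3, it suffices to prove $\mathbb E\|f_{\mathrm P,Z_{\mathrm E}}-f\|_1\to0$ for the unpruned partitions.

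When $T\to\infty$, we use Lemma 10 with $t=T/2$. Its middle term then tends to zero, because $m\ge e^{T-1}$.

**Proof of Theorem 2.** *(i)* Part (a) follows from Theorem 1. For part (b), we have $dh^2=o(T)$.

For a randomly shifted grid, $X'=X+\xi$, where $\xi$ is independent of $X$ and has density
$$K_h(\xi)=\prod_ih^{-1}(1-|\xi_i|/h)_+.$$
Thus $\mathbb Ef_{\mathrm P,Z}=f*K_h$ and $\mathbb EJ(Z)\le Ldh^2/2=o(T)$.

Each $\xi_i$ has a Stein kernel $0\le\kappa\le h^2$. Integration by parts gives
$$\frac d{ds}\mathbb Ef(x+s\xi)=s\,\mathbb E\sum_i\kappa(\xi_i)\,\partial_{ii}f(x+s\xi).$$
For fixed numbers $\kappa_i\in[0,h^2]$, put $w_i=\kappa_i\partial_iV$. Then $\sum_i\kappa_i\partial_{ii}f=f\,(\langle w,\nabla V\rangle-\operatorname{div}w)$. Two further integrations by parts give
$$\int f\,(\langle w,\nabla V\rangle-\operatorname{div}w)^2=\int f\,\big(\operatorname{tr}[(\nabla w)^2]+\langle w,\nabla^2V\,w\rangle\big)\le2L^2dh^4.$$
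Integrating over $x$ and $s\in[0,1]$, we conclude that
$$\|f*K_h-f\|_1\le Lh^2\sqrt d.\tag{11}$$
This tends to zero since $T\le\sqrt d$.

By passing to subsequences, assume that $T$ is bounded or tends to infinity. In the first case $\mathbb EJ(Z)\to0$, and Lemma 9(i) with Pinsker's inequality applies to each tree. In the second case, use Lemma 10 with (11) and $\mathbb E\,\mathrm{KL}(f_{\mathrm P,Z}\|f)=o(T)$.

*(ii)* For part (b), the estimator with kernel $K_h$ is the average of the grid histograms over all shifts. By (2) and Cauchy–Schwarz, its expected distance from $f*K_h$ is at most $\sqrt{(C/h)^d/n}+2/d\to0$. Now apply (11).

For part (a), let $t=\omega\sqrt d$, with $\omega\to\infty$ so slowly that $n^{1/d}\sqrt\omega\,d^{-1/4}\to0$. Let $U$ be the union of the balls of radius $\sqrt{8t}$ about the observations. By (1),
$$\mathrm P(U)\le n(C\sqrt\omega\,d^{-1/4})^d\to0.$$
Let $\xi\sim K$ be independent of $X$. The expected overlap is at most
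$$\mathrm P(S_t^c)+\mathbb E\,\mathrm P(U)+\mathbb P(|\xi|^2>8t,\ X+\xi\in S_t).$$
If the last event occurs and $X\in S_t$, strong convexity gives $2t\ge\langle\nabla V(X),\xi\rangle+|\xi|^2/2$. Hence $\langle\nabla V(X),\xi\rangle\le-|\xi|^2/4$. Given $\xi$, this has probability at most $16L/|\xi|^2\le2L/t$. All terms therefore tend to zero. ∎

**Proof of Theorem 3.** Invertible affine maps preserve oblique trees, their depth, the overlap and the $L_1$-distance. So we may take the Gaussian to be standard. Part (a) follows from Theorem 1.

For part (b), apply Proposition 11 with $B=\min\{d,\lceil(\log N)/24\rceil\}$, and call the partition $Z_0$. Pruning about the origin gives a tree with at most $(C/h)^d$ cells. Its depth is at most $CN^{3/4}\le N$ for large $d$. Since $hR\to0$, we have $J(Z_0)=\epsilon_dT$ with $\epsilon_d\to0$.

For those $d$ with $T\le\epsilon_d^{-1/2}$, use $m$ copies of $Z_0$ and Pinsker's inequality. Along the remaining $d$, we have $T\to\infty$.

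Fix $\omega\ge1$. Use independent copies of $Z=e^{S/\sqrt d}OZ_0$, where $O$ is a uniformly random orthogonal matrix and $S$ is uniform on $[-\omega,\omega]$. For large $d$, the retained cubes still cover $\{|x|\le2\sqrt d\}$.

The vector $\tilde X=e^{-S/\sqrt d}O^{-1}X$ is a mixture of centred G aussians whose $\chi^2$-divergences from $f$ stay bounded as $d\to\infty$. So events of vanishing probability under $f$ also have vanishing probability under the law of $\tilde X$. Lemma 9(i), applied to $Z_0$, now shows that for the random partition $Z$,
$$\big(|X'|^2-|X|^2\big)/T\to0\quad\text{in probability.}\tag{12}$$
By Lemma 9(iii), the last term in Lemma 10 tends to zero.

It remains to bound the first term. The density $\bar g=\mathbb Ef_{\mathrm P,Z}$ is rotation invariant. Hence $\|\bar g-f\|_1=2\,\mathrm{TV}(U+\zeta,U)$, where
$$U=\sqrt d\log(|X|/\sqrt d),\qquad\zeta=\sqrt d\log(|X'|/|X|).$$
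By (12) and $T\le\sqrt d$, we have $\zeta\to0$ in probability. By Stirling's formula and Scheffé's lemma, $U$ converges in total variation to $\mathrm N(0,1/2)$. In particular, $\mathrm{TV}(U+z,U)\le|z|+o(1)$ uniformly in $z$.

Given $(U,S)$, the vector $\tilde X$ is uniform on a sphere determined by $U-S$. So the conditional law of $\zeta$ depends only on $U-S$. The pair $(U,U-S)$ is within $C/\omega+o(1)$ in total variation of the independent pair $(U,-S)$. Thus $(U,\zeta)$ is equally close to a pair $(U,\zeta_0)$ with $\zeta_0$ independent of $U$. It follows that
$$\mathrm{TV}(U+\zeta,U)\le\mathbb E\min\{|\zeta|,1\}+C/\omega+o(1).$$
Lemma 10 gives $\limsup\mathbb E\|f_{\mathrm P,Z_{\mathrm E}}-f\|_1\le C/\omega$ for each fixed $\omega$. Letting $\omega=\omega_d$ tend to infinity slowly enough completes the proof. ∎

**Proof of Theorem 4.** *(i)* Here $dh^4\to0$. Since $\Pi_Z$ is an $L_1$-contraction,
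$$\|\Pi_Zf-f\|_1\le2\|f-q\|_1+\|\Pi_Zq-q\|_1.$$
The expectation tends to zero by Proposition 12(i) and Pinsker's inequality.

*(ii)* Here $dh^4=o(T)$, and so $dh^8\to0$. Along subsequences with bounded $T$, the argument for (i) applies. Suppose that $T\to\infty$. By Proposition 12, each tree may be replaced by the density $q$ of its grid at an expected $L_1$-cost of $o(1)$. These densities are i.i.d., their mean converges to $f$ in $L_1$, and $\mathrm{KL}(q\|f)=o(T)$. Lemma 10 completes the proof. ∎

## 6 Conclusion

On well-conditioned log-concave targets, three features of a forest limit how well it can resist high dimension. Averaging acts through the logarithm of the number of trees and saturates at $\sqrt d$. Oblique cuts halve the exponent of the sample size. Depth helps only oblique trees, again through its logarithm. For Gaussians, these three effects determine the critical resolution up to a constant factor, however the trees are scored. It remains open to find that factor, and to determine the exponent of very deep oblique trees beyond the Gaussian case.

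## References

S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

T. Cacoullos, V. Papathanasiou, and S. A. Utev. Variational inequalities with examples and an application to the central limit theorem. *The Annals of Probability*, 22, 1994.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *The Annals of Applied Probability*, 28, 2018.

O. Davydov. Approximation by piecewise constants on convex partitions. *Journal of Approximation Theory*, 164, 2012.

A. De, S. Nadimpalli, and R. A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. In *IEEE Symposium on Foundations of Computer Science*, 2024.

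L. Devroye. A note on the height of binary search trees. *Journal of the ACM*, 33, 1986.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

V. A. Epanechnikov. Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications*, 14, 1969.

H. Hang and H. Wen. Best-scored random forest density estimation. arXiv:1905.03729, 2019.

D. Hug and G. Last. On support measures in Minkowski spaces and contact distributions in stochastic geometry. *The Annals of Probability*, 28, 2000.

G. Kur. Approximation of the Euclidean ball by polytopes with a restricted number of facets. *Studia Mathematica*, 251, 2020.

C. R. Loader. Local likelihood density estimation. *The Annals of Statistics*, 24, 1996.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *The Annals of Statistics*, 24, 1996.

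J. Mourtada, S. Gaïffas, and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *The Annals of Statistics*, 48, 2020.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer, 2003.

E. O'Reilly and N. M. Tran. Minimax rates for high-dimensional random tessellation forests. *Journal of Machine Learning Research*, 25, 2024.

C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Communications in Mathematical Physics*, 79, 1981.

D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *The Annals of Statistics*, 13, 1985.

D. W. Scott and M. P. Wand. Feasibility of multivariate density estimates. *Biometrika*, 78, 1991.

B. W. Silverman. *Density Estimation for Statistics and Data Analysis*. Chapman & Hall, 1986.

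R. A. Vandermeulen and A. Ledent. Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. In *Advances in Neural Information Processing Systems*, 2021.

H. Wen and H. Hang. Random forest density estimation. In *International Conference on Machine Learning*, 2022.
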